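# The largest bias correction compatible with acceleration in inertial splitting algorithms: a sharp fourth-root law for small stepsize and damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alecsa's splitting algorithm LT-S-IGAHD supplements Nesterov's method with a Hessian-driven damping $\lambda_n$ and a bias correction $\gamma_n$. Its known $O(1/n^2)$ analysis requires $|\gamma_n|<s$, where $s$ is the stepsize. We determine how large the correction can be when the stepsize and the damping are small. Assume that the momentum is $1-\alpha/n$ with $\alpha\ge3$, that $\lambda_n\to\lambda\ge -s/4$ and $\gamma_n\to\gamma$, and that Alecsa's coupling condition holds up to $O(1/n)$. As $\eta=(s+\lambda)\sqrt{L/s}\to0$, the threshold is $(\gamma L)^2\sim K\eta$, where $K$ is an explicit function of $\lambda/s$ built from Kepler's equation. A fixed factor below the threshold, the rate $O(1/n^2)$ holds for every convex function with $L$-Lipschitz gradient and a minimizer. A fixed factor above it, the iterates, started at rest, approach a periodic orbit for some smooth strongly convex function on $\mathbb R^5$. For $\lambda=0$ the critical correction is $|\gamma|L\approx1.65\,(sL)^{1/4}$.

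## 1 Preliminaries

Since the work of Su, Boyd and Candès [13], many variants of Nesterov's method [9] have been derived from inertial dynamical systems. Attouch, Chbani, Fadili and Riahi [4] obtained the algorithm IGAHD from a system with Hessian-driven damping. Alecsa [2] combined Lie-Trotter splitting with symplectic integrators, which produces an additional gradient term that he called the *bias correction*. Our first contribution is to prove the accelerated rate for corrections much larger than those allowed in [2] (Theorem 4). Our second is a matching counterexample (Theorem 5). Together they give the exact exponent and leading constant for small stepsize and damping.

We consider the problem $\min_{x\in\mathcal H}f(x)$, where $\mathcal H$ is a Euclidean space with norm $|\cdot|$. We write $f\in\mathcal F_L$ if $f$ is convex, $\nabla f$ is $L$-Lipschitz and $\operatorname{argmin}f\neq\emptyset$. Given $x_0,x_1$ and $s>0$, the algorithm of [2] reads, for $n\ge1$,

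$$
\begin{cases}
y_n=x_n+\alpha_n(x_n-x_{n-1})-\lambda_n\left[\nabla f(x_n)-\nabla f(x_{n-1})\right]-\omega_n\nabla f(x_n),\\
x_{n+1}=y_n-s\nabla f(y_n)+\gamma_n\nabla f(x_n),
\end{cases}\tag{LT-S-IGAHD}
$$

with $\alpha_n=1-\alpha/n$. Our standing hypothesis is

$$
\alpha\ge3,\qquad \lambda_n\to\lambda\ge-\frac s4,\qquad \gamma_n\to\gamma,\qquad d_n:=\lambda_n+\omega_n-\gamma_n-\frac{n+1}{n}\lambda_{n+1}=O\!\left(\frac1n\right).\tag{H}
$$

It implies $\omega_n\to\gamma$. In [2, Theorem 20], the rate $O(1/n^2)$ is stated for $\alpha\ge 3$, $sL\le1$ and convergent coefficients that eventually satisfy

$$
d_n=0,\qquad \Big[s(1-\gamma_nL)-\frac{n+1}{n}\lambda_{n+1}\Big]^2<s^2-\gamma_n^2.\tag{1}
$$

This forces $|\gamma|\le s$. In the other direction, for small stepsize and damping, neither quadratic functions nor spurious fixed points give any obstruction while $|\gamma|L<1$ (Remark 6). The true threshold lies between these two scales.

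### 1.1 The critical constant

We use the dimensionless parameters

$$
\eta:=(s+\lambda)\sqrt{L/s},\qquad \sigma:=\frac{s}{s+\lambda}\in\left(0,\tfrac43\right].
$$

For $a\in[0,1]$ and $\sigma\in[0,\frac43]$, define

$$
\Psi(a):=\max_{\pi/2\le\chi\le\pi}\frac{a\sin(\chi-a\sin\chi)}{2(1-a\cos\chi)},\qquad
K(\sigma):=\min_{0<a\le1}\frac{2-\sigma+\sigma a^2}{2\Psi(a)}.\tag{2}
$$

The function $\Psi$ is continuous and $a\cos a\le2\Psi(a)\le a$. Hence the minimum is attained, and $K$ is continuous and positive. Numerically, $K(0)\approx3.18$ and $K(1)\approx2.72$; these values are not used in the proofs.

We show that, under (H) and as $\eta\to0$, acceleration is lost at $(\gamma L)^2\sim K(\sigma)\eta$. Informally, the algorithm is driven by the field $\nabla f(x-\gamma\nabla f(x))$, which is not a gradient. Its term of order $\gamma$ is a gradient, so its work along a closed orbit has order $\gamma^2$. This work competes with a dissipation of order $\eta$.

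### 1.2 Some notes on earlier results and techniques

For IGAHD, which has no bias correction, the damping range of [4] was enlarged by Adly [1]. For LT-S-IGAHD we know of no earlier accelerated guarantee with $|\gamma|>s$. Our energy is a variant of those in [2, 4], but we do not show that it decreases at each step. Instead, we compare gradients at iterations far apart, in the spirit of Zames-Falb multipliers [15, 8].

The counterexample rests on smooth convex interpolation [14]. Cycles made of rotations in orthogonal planes, and their realization by locally quadratic smooth functions, are due to Goujaud, Taylor and Dieuleveut [6]; see also [5]. Pokutta and Stellato [12] and Pasechnyuk-Vilensky and Takáč [11] match rotating trajectories with multiplier certificates for stationary methods with one gradient per step. An extra coordinate is also used in [11] to start from rest. The obstruction studied here comes from the distance between the *two* points at which the gradient is evaluated. Its sharp form requires two rotations whose frequency ratio tends to infinity.

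### 1.3 The organization of the paper

Section 2 contains the technical lemmas. Section 3 proves the rate below the threshold. Section 4 constructs the counterexample above it and ends with remarks and examples.

## 2 Some technical lemmas

Dividing $f$ by $L$ and multiplying $s,\lambda_n,\omega_n,\gamma_n$ by $L$ leaves the iterates unchanged, so the proofs take $L=1$. We then have [10, Theorem 2.1.5]

$$
f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12|\nabla f(x)-\nabla f(y)|^2.\tag{3}
$$

In particular $|\nabla f|^2\le2(f-\min f)$, and $\nabla f$ is cocoercive:

$$
|\nabla f(x)-\nabla f(y)|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{4}
$$

For $a\in(0,1]$, let $\chi$ attain the maximum in (2), and put

$$
\varphi:=\chi-a\sin\chi,\qquad \rho:=1-a\cos\chi,\qquad\text{so that}\qquad \Psi(a)=\frac{a\sin\varphi}{2\rho}.\tag{5}
$$

The first relation is Kepler's equation. It enters through the following tangency.

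**Lemma 1.** *For every $t\in\mathbb R$, one has $|e^{i(t+\varphi)}-a|^2\le t^2+\rho^2$.*

**Proof.** The difference $t^2+\rho^2-1-a^2+2a\cos(t+\varphi)$ is convex in $t$. It vanishes, together with its derivative, at $t=a\sin\chi$. ∎

The next lemma is the source of the sharp constant in Theorem 4.

**Lemma 2 (Translation inequality).** *Let $a\in[0,1]$, and let $u,v\in H^1(\mathbb R;\mathcal H)$ satisfy*

$$
\|u'\|_{L^2}\le1,\qquad \|v'\|_{L^2}\le a,\qquad \|u(\cdot+\tau)-v\|_{L^2}^2\le\tfrac14+\tau^2\quad\text{for all }|\tau|\le\tfrac12.
$$

*Then $\left|\int\langle v,u'\rangle\right|\le\Psi(a)$.*

**Proof.** If $a=0$, then $v=0$. Let $a>0$. The derivative in $\chi$ of the quotient defining $\Psi$ has the sign of $\rho^2\cos\varphi-a\sin\chi\sin\varphi$. At $\chi=\pi/2$ this equals $\sin a-a\cos a>0$, while the quotient vanishes at $\chi=\pi$. So the maximizer is interior. With $k:=2\Psi(a)$, we obtain

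$$
\rho>1,\qquad \rho\cos\varphi=k\sin\chi,\qquad a\sin\varphi=k\rho .
$$

Set

$$
\xi_0:=2\rho,\quad \tau:=\frac{a\sin\chi}{2\rho},\quad c:=\frac{k(1-\rho+\rho^2)}{a},\quad m_1:=\frac{ca-k}{\xi_0^2},\quad m_2:=\frac{c/a-k}{\xi_0^2}.
$$

Then $0<\tau<\frac12$ and $m_2\ge m_1>0$. Since $(1-\rho)^2=a^2\cos^2\chi$,

$$
m_1+a^2m_2=k\left(\tfrac14-\tau^2\right).\tag{6}
$$

We claim that, for every real $\xi$, the following Hermitian form on $\mathbb C^2$ is nonnegative:

$$
H_\xi(U,V):=m_1\xi^2|U|^2+m_2\xi^2|V|^2+k|e^{i\xi\tau}U-V|^2-\xi\operatorname{Im}(U\bar V).
$$

Its diagonal entries are positive, and its mixed term is $-2\operatorname{Re}[(ke^{i\xi\tau}-i\xi/2)U\bar V]$. With $S(y):=\sin\sqrt y/\sqrt y$, its determinant is

$$
\det H_\xi=\xi^2\left[m_1m_2\xi^2+k(m_1+m_2)-\tfrac14+k\tau S(\xi^2\tau^2)\right].
$$

The relations above give $ke^{i\chi}-i\rho e^{i\varphi}=c$. Hence $H_{\xi_0}=\frac ca|ae^{-i\varphi}U-V|^2$, whose kernel is spanned by $(e^{i\varphi},a)$. By (6),

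$$
\partial_\xi H_\xi(e^{i\varphi},a)\big|_{\xi=\xi_0}=4\rho k\left(\tfrac14-\tau^2\right)+2ka\tau\sin\chi-a\sin\varphi=0 .
$$

By Jacobi's formula, the determinant and its derivative both vanish at $\xi_0$. Therefore

$$
\det H_\xi=k\tau\xi^2\left[S(y)-S(y_0)-S'(y_0)(y-y_0)\right],\qquad y=\xi^2\tau^2,\quad y_0=a^2\sin^2\chi\le1.
$$

The alternating series obtained by differentiating $S(y)=\sum_{n\ge0}(-y)^n/(2n+1)!$ show that $S''\ge0$ on $[0,14]$ and that $S'(y_0)\le-\frac16+\frac1{60}=-\frac3{20}$. Thus $S$ lies above its tangent at $y_0$ on $[0,14]$. For $y\ge14$ the tangent is at most $1-\frac{39}{20}$, while $S(y)\ge-1/\sqrt{14}$. This proves the claim.

Apply the claim to the Fourier transforms of $u$ and $v$, coordinate by coordinate. Plancherel's theorem and (6) give

$$
-\int\langle v,u'\rangle\le m_1+a^2m_2+k\left(\tfrac14+\tau^2\right)=\frac k2=\Psi(a).
$$

Replacing $u(t),v(t)$ by $u(-t),v(-t)$ gives the other sign. ∎

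The last lemma is a version of the constructions in [14, 6].

**Lemma 3 (Strict interpolation).** *Let finitely many triples $(z_i,g_i,f_i)\in\mathcal H\times\mathcal H\times\mathbb R$ satisfy*

$$
\mathcal I_{ij}:=f_i-f_j-\langle g_j,z_i-z_j\rangle-\tfrac12|g_i-g_j|^2>0\qquad(i\ne j).
$$

*Then, for every small $\mu>0$, there is $f\in C^\infty(\mathcal H)$ such that $\mu I\preceq\nabla^2f\preceq(1-\mu)I$, and $\nabla f(x)=g_i+\mu(x-z_i)$ near each $z_i$.*

**Proof.** For small $\mu$, the inequalities remain strict for $\tilde g_i=(g_i-\mu z_i)/(1-2\mu)$ and $\tilde f_i=(f_i-\frac\mu2|z_i|^2)/(1-2\mu)$. They say that only the $i$-th piece of

$$
\phi(y):=\max_j\left[\tilde f_j+\langle\tilde g_j,y-z_j\rangle+\tfrac12|\tilde g_j|^2\right]
$$

is active near $z_i-\tilde g_i$. The Moreau envelope $\min_y[\phi(y)+\frac12|x-y|^2]$ is convex with a $1$-Lipschitz gradient, and this gradient therefore equals $\tilde g_i$ near $z_i$. Convolution with a narrow mollifier preserves these properties. Multiply the result by $1-2\mu$ and add $\frac\mu2|x|^2$. ∎

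## 3 The rate of convergence below the threshold

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $\eta_0>0$, depending only on $\varepsilon$, with the following property. Assume (H), $\eta\le\eta_0$ and*

$$
(\gamma L)^2\le(1-\varepsilon)K(\sigma)\,\eta .
$$

*Then, for every $f\in\mathcal F_L$ and all $x_0,x_1$, the iterates of (LT-S-IGAHD) satisfy*

$$
f(x_n)-\min f=O\!\left(\frac1{n^2}\right),\qquad \sum_n n^2|\nabla f(x_n)|^2<\infty .
$$

**Proof.** Let $L=1$, $0\in\operatorname{argmin}f$ and $\min f=0$. Put $h:=\sqrt s$ and $g:=\sqrt{(1-\varepsilon)K(\sigma)\eta}$. In this proof, the constants in $O(\cdot)$ depend only on $\varepsilon$, and $g$ is small. Since $h=\sigma\eta$ and $s+\lambda=\eta h$,

$$
|\gamma|\le g,\qquad \eta\asymp g^2,\qquad h=O(g^2),\qquad s+|\lambda|=O(g^2h).\tag{7}
$$

Write $\Delta A_n=A_n-A_{n-1}$ and $t_n=\frac{n-1}{\alpha-1}$. Then $\alpha_nt_{n+1}=t_n-1$ and $t_n^2-t_n\le t_{n-1}^2$. Define

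$$
w_n:=y_{n-1},\quad p_n:=\nabla f(x_n),\quad r_n:=\nabla f(w_n),\quad P_n:=t_np_n,\quad R_n:=t_nr_n,
$$

$$
V_n:=t_n\Delta x_n+\lambda_nt_{n+1}p_{n-1},\qquad z_n:=x_{n-1}+V_n,\qquad \mathcal E_n:=t_n^2f(w_n)+\frac{|z_n|^2}{2s}.
$$

Substitution in the algorithm gives

$$
w_n-x_n=sr_n-\gamma_{n-1}p_{n-1},\qquad \Delta z_n=-sR_n-d_{n-1}t_np_{n-1}.\tag{8}
$$

We work on a window $N\le n\le M$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $N\to\infty$, uniformly in $M$, with the algorithm fixed. Only finitely many such quantities occur. A single large $N$ therefore allows each of them to be absorbed by the accompanying $O$-term.

**(Step I) Pointwise bounds and notation.** Let

$$
B^2=B_M^2:=\max_{N-2\le n\le M}\mathcal E_n+t_{N-3}^2|p_{N-3}|^2+|x_{N-3}|^2/s .
$$

We may assume $B>0$, since otherwise all the estimates below are trivial. For $N-2\le n\le M$ we have $R_n=O(B)$ and $z_n=O(hB)$. By (8),

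$$
|P_n-R_n|\le t_n|w_n-x_n|\le s|R_n|+2g|P_{n-1}|,\tag{9}
$$

so $P_n=O(B)$ by induction. The point $x_n$ is a convex combination of $x_{n-1}$ and $z_n-\lambda_nt_{n+1}p_{n-1}$. Hence $x_n$, $V_n$ and $t_n\Delta x_n$ are $O(hB)$. By the Lipschitz property and (8), so are $t_n\Delta p_n$ and, for $n\ge N-1$, $t_n\Delta w_n$ and $t_n\Delta r_n$.

We now redefine $P$ and $R$ outside $[N-2,M]$. For $i\ge1$ set $P_{M+i}:=(1-ih)_+P_M$ and $P_{N-2-i}:=(1-ih)_+P_{N-2}$, and do the same for $R$. This adds $O(1/h)$ nonzero terms, which we call the *tails*. On all of $\mathbb Z$,

$$
P_n,R_n=O(B),\qquad P_n-R_n=O(gB),\qquad \Delta P_n,\Delta R_n=O(hB).\tag{10}
$$

Let $\|\cdot\|$ be the norm of $\ell^2(\mathbb Z;\mathcal H)$, and put

$$
D^2:=\|P\|^2+\frac{B^2}{g^2h}.
$$

Thus $B^2\le g^2hD^2$, and (9)-(10) give $\|P-R\|=O(gD)$.

Sums without limits run over $N\le n\le M$. We write $A_n=O_2(c)$ if $\sum|A_n|^2=O(c^2D^2)$, and $e_n$ for any sequence with $\sum|e_n|^2=o(1)D^2$. From (8) and (H),

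$$
\begin{aligned}
\Delta V_n&=-sR_n+e_n,\\
t_n\Delta x_n&=V_n-\lambda P_{n-1}+e_n,\\
t_n\Delta w_n&=V_n-\lambda P_{n-1}+s\Delta R_n-\gamma\Delta P_{n-1}+e_n .
\end{aligned}\tag{11}
$$

Below, every error that is multiplied by $V_n$ or $z_n$ comes from shifting the index of $t_n$ or from $d_n$, so it carries a factor $1/n$. Such products are negligible, because Cauchy-Schwarz gives $\sum\frac Bn(|P_{n+i}|+|R_{n+i}|)=o(1)D^2$ for each $i$.

**(Step II) Consecutive gradients.** Let $(q,A)$ be first $(x,P)$ and then $(w,R)$. By (11), $t_n\Delta q_n=V_n+O_2(gh)$. In the second case this uses the bound $\|\Delta P\|=O(hD)$, obtained in the first. Summation by parts gives

$$
\sum\langle\Delta A_n,V_n\rangle=s\sum\langle A_{n-1},R_n\rangle+O(hB^2)+o(1)D^2\le s\|P\|^2+O(gs)D^2 .
$$

Consequently,

$$
\sum t_n^2\langle\Delta\nabla f(q_n),\Delta q_n\rangle\le s\|P\|^2+O(gs)D^2+O(gh)D\|\Delta A\|.\tag{12}
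$$

By (4) and (10), the left side is at least $\|\Delta A\|^2-O(hB^2)-o(1)D^2$. It follows that $\|\Delta A\|=O(hD)$, that the left side of (12) is $O(s)D^2$, and that

$$
\|\Delta P\|^2,\ \|\Delta R\|^2\le s\|P\|^2+O(gs)D^2.\tag{13}
$$

**(Step III) The two gradients do almost the same work.** Convexity gives

$$
0\le\langle\nabla f(q_n),\Delta q_n\rangle-\Delta f(q_n)\le\langle\Delta\nabla f(q_n),\Delta q_n\rangle .
$$

Moreover, $\sum\langle R_n,\Delta P_{n-1}\rangle=O(gh)D^2$. Indeed, $R_n=\frac12(P_{n-1}+P_{n-2})+O_2(g)$, and the first part produces a telescoping sum. By Step II and (11), in both cases

$$
\sum t_n^2\Delta f(q_n)=\sum\langle A_n,V_n\rangle+O(g^2h)D^2 .
$$

Let $F_n:=f(x_n)-f(w_n)$. By convexity and (9),

$$
t_n^2|F_n|=O(g)\left(|P_n|^2+|R_n|^2+|P_{n-1}|^2\right).\tag{14}
$$

Summation by parts then gives $\sum t_n^2\Delta F_n=O(gB^2)+o(1)D^2$. Subtracting the two cases, we get

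$$
\sum\langle P_n-R_n,V_n\rangle=O(g^2h)D^2.\tag{15}
$$

**(Step IV) Distant gradients.** Let $j$ be an integer with $|j|\le g/h$, and put $U_n:=P_{n+j}-R_n$. In this step, $\sum'$ and $O_2$ refer to the indices for which both $n$ and $n+j$ lie in $[N,M]$.

For $i$ between $0$ and $j$, (13) gives $R_{n+i}=P_n+O_2(g)$. Hence $V_{n+i}=V_n-isP_n+O_2(g^2h)$ by (11). Adding the increments of $x$ between $n$ and $n+j$, and using (7) and (8), we obtain

$$
\begin{aligned}
t_n(x_{n+j}-w_n)&=jV_n+\left(\gamma-\tfrac12j^2s\right)P_n+O_2(g^3)\\
&=jV_{n+j}+\left(\gamma+\tfrac12j^2s\right)P_n+O_2(g^3).
\end{aligned}
$$

Apply (4) to $x_{n+j}$ and $w_n$, multiply by $t_n^2$ and sum. Pairing $R_n$ with the first expression and $P_{n+j}$ with the second, we find

$$
{\sum}'\left(|U_n|^2-\gamma\langle U_n,P_n\rangle\right)\le j{\sum}'\left(\langle P_{n+j},V_{n+j}\rangle-\langle R_n,V_n\rangle\right)+j^2s\|P\|^2+O(g^3)D^2 .
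$$

The sum on the right differs from the sum in (15) by $O(|j|hB^2)$. After multiplication by $j$, it is therefore $O(g^3)D^2$.

Put $Q:=R+\frac\gamma2P$ and complete the square. By (10), the omitted indices contribute $O(g^2B^2/h)$. Hence

$$
\|P_{\cdot+j}-Q\|^2\le\left(\tfrac14g^2+j^2s\right)\|P\|^2+O(g^3)D^2.\tag{16}
$$

**(Step V) Application of the translation inequality.** Let $\Theta^2:=\|P\|^2+CgD^2$, where $C=C(\varepsilon)$ is large, and let $\ell:=h/g=O(g)$. Let $u,v$ be the continuous piecewise affine functions with nodes

$$
u(n\ell)=\frac{P_n}{\Theta\sqrt{gh}},\qquad v(n\ell)=\frac{Q_n}{\Theta\sqrt{gh}} .
$$

We have $\|\Delta Q\|^2=\|\Delta R\|^2+O(gs)D^2$. So, for $C$ large, (13) gives

$$
\|u'\|_{L^2}=\frac{\|\Delta P\|}{h\Theta}\le1,\qquad a:=\|v'\|_{L^2}=\frac{\|\Delta Q\|}{h\Theta}\le1 .
$$

Given $|\tau|\le\frac12$, choose $j$ with $|j\ell|\le|\tau|$ and $|\tau-j\ell|\le\ell$. Then

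$$
\|u(\cdot+\tau)-v\|_{L^2}\le\frac{\|P_{\cdot+j}-Q\|}{g\Theta}+\ell\|u'\|_{L^2}.
$$

By (13) and (16), the square of the right side is at most $[(\frac14+\tau^2)\|P\|^2+O(g)D^2]/\Theta^2$, where the implied constant does not depend on $C$. For $C$ large this is at most $\frac14+\tau^2$. Lemma 2 now yields

$$
\Big|\sum_{n\in\mathbb Z}\left\langle\tfrac12(Q_n+Q_{n-1}),\Delta P_n\right\rangle\Big|\le gh\,\Psi(a)\,\Theta^2 .
$$

The part $\frac\gamma2P$ of $Q$ telescopes to zero. Replacing $\frac12(R_n+R_{n-1})$ by $R_{n+1}$ costs $O(s)D^2$, and removing the tails costs $O(B^2)$. Therefore

$$
\Big|\sum\langle R_n,\Delta P_{n-1}\rangle\Big|\le gh\,\Psi(a)\,\Theta^2+O(g^2h)D^2.\tag{17}
$$

**(Step VI) The energy is bounded.** By (3),

$$
f(w_n)\le f(w_{n-1})+\langle r_n,\Delta w_n\rangle-\tfrac12|\Delta r_n|^2,\qquad f(w_n)\le\langle r_n,w_n\rangle .
$$

Adding these inequalities with weights $t_n(t_n-1)$ and $t_n$ gives

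$$
\Delta\big(t_n^2f(w_n)\big)\le\langle R_n,w_{n-1}+t_n\Delta w_n\rangle-\tfrac12t_n(t_n-1)|\Delta r_n|^2 .
$$

By (8),

$$
\frac1{2s}\sum\Delta|z_n|^2=-\sum\left(\langle R_n,z_n\rangle+\frac s2|R_n|^2\right)+o(1)D^2 .
$$

By (9) and (11),

$$
w_{n-1}+t_n\Delta w_n-z_n=-\lambda P_{n-1}+s\Delta R_n-\gamma\Delta P_{n-1}+e_n .
$$

Combining these three relations, and then using (17), we obtain

$$
\begin{aligned}
\mathcal E_M-\mathcal E_{N-1}&\le-\left(\lambda+\tfrac s2\right)\|P\|^2-\tfrac12\|\Delta R\|^2-\gamma\sum\langle R_n,\Delta P_{n-1}\rangle+O(g^3h)D^2\\
&\le-\eta h\,\Theta^2\left[1-\tfrac\sigma2+\tfrac\sigma2a^2-(1-\varepsilon)K(\sigma)\Psi(a)\right]+O(g^3h)D^2 .
\end{aligned}
$$

By (2), the bracket is at least $\varepsilon(1-\sigma/2)\ge\varepsilon/3$. Also, $g^3hD^2=g^3h\|P\|^2+gB_M^2$. So, if $\eta_0(\varepsilon)$ is small enough,

$$
\mathcal E_M+\frac{\varepsilon\eta h}{4}\sum_{n=N}^M t_n^2|p_n|^2\le\mathcal E_{N-1}+\frac12B_M^2\qquad\text{for all }M\ge N.\tag{18}
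$$

The sequence $B_M$ is nondecreasing. Its definition and (18) give $B_M^2\le\text{const}+\frac12B_M^2$, so it is bounded. The summability now follows from (18), and the rate from $t_n^2f(x_n)\le\mathcal E_n+t_n^2|F_n|$ and (14). ∎

## 4 Periodic orbits above the threshold

### 4.1 The counterexample

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $\eta_0>0$, depending only on $\varepsilon$, with the following property. Assume (H), $\eta\le\eta_0$ and*

$$
(\gamma L)^2\ge(1+\varepsilon)K(\sigma)\,\eta .
$$

*Then there exist a strongly convex $F\in\mathcal F_L\cap C^\infty(\mathbb R^5)$ and $x_0=x_1\in\mathbb R^5$ such that the iterates of (LT-S-IGAHD) are asymptotic to a nonconstant periodic sequence, and*

$$
\liminf_{n\to\infty}F(x_n)>\min F .
$$

**Proof.** Decreasing $L$ shrinks $\mathcal F_L$, decreases $\eta$ and preserves $\sigma$, while $(\gamma L)^2/\eta$ is proportional to $L^{3/2}$. We may therefore assume $L=1$ and $\gamma^2=(1+\varepsilon)K(\sigma)\eta$. The estimates (7) then hold with $g:=|\gamma|$ and $h:=\sqrt s$.

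With $w_n,p_n,r_n$ as in Section 3, the limit of the algorithm as $n\to\infty$ is

$$
x_{n+1}-2x_n+x_{n-1}=-\lambda\Delta p_n-sr_{n+1},\qquad w_n=x_n+sr_n-\gamma p_{n-1}.\tag{19}
$$

In Steps I and II we show that, for small $\eta$, (19) has a periodic solution in $\mathbb C^2=\mathbb R^4$ to which Lemma 3 applies. By compactness, it suffices to do this for all late terms of any sequence of parameters with $\eta\to0$ and $\sigma\to\sigma_0\in[0,\frac43]$. In these two steps, limits and $O(\cdot)$ refer to such a sequence.

**(Step I) A slow rotation and a fast rotation.** Let $a$ attain the minimum defining $K(\sigma_0)$, and take $\varphi,\rho$ from (5). Put $\kappa:=(1+\varepsilon)K(\sigma_0)=\lim\gamma^2/\eta$. By (2), we can fix $b_0\in(0,1)$, and then $\nu_0>0$, such that

$$
b_0^2\left[\kappa\Psi(a)+\tfrac{\sigma_0}2(1-a^2)\right]>1,\qquad c_0:=1-\nu_0^2-b_0^2>0.\tag{20}
$$

Choose an integer $J$ such that $\nu:=2\pi/(Jh)\to\nu_0$. Choose an integer multiple $\Omega$ of $\nu$ such that $\gamma\Omega\to2\rho$. Put $(\theta_1,\theta_2):=(\nu,\Omega)$ and $\zeta_k:=e^{ih\theta_k}$.

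For $b\in[0,b_0]$ and real $c=O(g^2)$, define the complex amplitudes

$$
P_1=1,\qquad R_1=1-\frac\gamma2+ic,\qquad P_2=\frac{be^{i\varphi}}\Omega,\qquad R_2=\frac{ba}\Omega,
$$

$$
X_k=\frac{s\zeta_kR_k+\lambda(1-\bar\zeta_k)P_k}{|1-\zeta_k|^2},\qquad W_k=X_k+sR_k-\gamma\bar\zeta_kP_k .
$$

Let $x_n^\circ:=(X_1\zeta_1^n,X_2\zeta_2^n)$, and define $w_n^\circ,p_n^\circ,r_n^\circ$ in the same way from $W_k,P_k,R_k$. These sequences are $J$-periodic and solve (19) exactly. Since $h\Omega=O(g)$, expansion gives

$$
\begin{aligned}
X_1&=\nu^{-2}(R_1+i\nu\eta)+O(g^3),&\qquad W_1&=X_1-\gamma+O(g^3),\\
X_2&=O(g^3),& W_2&=-\gamma P_2+O(g^3).
\end{aligned}\tag{21}
$$

It follows that

$$
\begin{aligned}
\mathcal D_x&:=\sum_k\theta_k\operatorname{Im}(\bar P_kX_k)=\frac c\nu+\eta+O(g^3),\\
\mathcal D_w&:=\sum_k\theta_k\operatorname{Im}(\bar R_kW_k)=\eta-\gamma^2b^2\,\frac{a\sin\varphi}{\gamma\Omega}+O(g^3).
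\end{aligned}
$$

The quantity $\mathcal D_x$ is affine in $c$, with slope tending to $1/\nu_0$. It therefore vanishes for a unique $c=c(b)=O(g^2)$, which is continuous in $b$. With this choice, $\mathcal D_w/\eta\to1-\kappa b^2\Psi(a)$.

This limit exceeds $\frac{\sigma_0}2b_0^2(1-a^2)$ at $b=0$. By (20), it is smaller than that number at $b=b_0$. Since $h=\sigma\eta$, the intermediate value theorem gives $b\in[0,b_0]$ for which, exactly,

$$
\mathcal D_x=0,\qquad \mathcal D_w=\frac h2\,b_0^2(1-a^2).\tag{22}
$$

**(Step II) The interpolation inequalities.** Consider the $2J$ triples $(x_n^\circ,p_n^\circ,f_x)$ and $(w_n^\circ,r_n^\circ,0)$, where

$$
f_x:=\tfrac12\langle p_0^\circ+r_0^\circ,x_0^\circ-w_0^\circ\rangle .
$$

By rotation invariance, it suffices to compare the indices $j$ and $0$, with $t:=jh\in[-\pi/\nu,\pi/\nu]$. If some inequality failed along a subsequence, we could assume either that $t\to0$ or that $t$ stays away from $0$. We exclude both cases.

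*Two points $w^\circ$.* Here $|t|\ge h$, and

$$
\mathcal I=\sum_k\left[(1-\cos\theta_kt)\left(\operatorname{Re}(\bar R_kW_k)-|R_k|^2\right)+\sin(\theta_kt)\operatorname{Im}(\bar R_kW_k)\right].
$$

By (21), $\operatorname{Im}(\bar R_1W_1)=O(g^2)$ and $\bar R_2W_2=O(g^3)$. Using $|\sin y-y|\le y^2$, we obtain

$$
\mathcal I=(\nu^{-2}-1)(1-\cos\nu t)-\frac{a^2b^2}{\Omega^2}(1-\cos\Omega t)+\mathcal D_wt+O(g)t^2 .
$$

If $t$ stays away from $0$, the first term has a positive lower limit and the others tend to $0$. If $t\to0$, then (22) and $|t|\ge h$ give

$$
2\mathcal I/t^2\ge1-\nu^2-a^2b^2-b_0^2(1-a^2)-o(1)\ge c_0-o(1).
$$

*Two points $x^\circ$.* The same computation applies, with $a^2b^2$ replaced by $b^2$ and $\mathcal D_w$ by $\mathcal D_x=0$.

*The points $x_j^\circ$ and $w_0^\circ$.* The two quantities to be checked are $\frac12G\pm T$, where

$$
G:=\langle p_j^\circ-r_0^\circ,x_j^\circ-w_0^\circ\rangle-|p_j^\circ-r_0^\circ|^2,\qquad T:=f_x-\tfrac12\langle p_j^\circ+r_0^\circ,x_j^\circ-w_0^\circ\rangle .
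$$

The fast rotation contributes $O(g^3)$ to $T$, and $T=0$ at $t=0$. Hence, by (21),

$$
\begin{aligned}
2T&=(1-\cos\nu t)\operatorname{Re}(\bar R_1X_1-W_1)+\sin(\nu t)\operatorname{Im}(\bar R_1X_1+W_1)+O(g^3)\\
&=O(gt^2+g^2|t|+g^3)=O(g)(t^2+g^2).
\end{aligned}
$$

If $t$ stays away from $0$, then $G=2(\nu^{-2}-1)(1-\cos\nu t)+o(1)$, which suffices.

If $t\to0$, the first components of $p_j^\circ-r_0^\circ$ and $x_j^\circ-w_0^\circ$ are $i\nu t+\gamma/2$ and $it/\nu+\gamma$, up to $O(t^2+g^2)$. Therefore

$$
G=(1-\nu^2)t^2+\frac{\gamma^2}4-\frac{b^2}{\Omega^2}\left|e^{i(\Omega t+\varphi)}-a\right|^2+o(t^2+g^2).
$$

Lemma 1 and $\rho^2/\Omega^2\sim\gamma^2/4$ give $G\ge(c_0-o(1))(t^2+\gamma^2/4)$. Thus $G>2|T|$ eventually, and all the inequalities of Lemma 3 are strict.

**(Step III) The orbit attracts the actual algorithm.** From now on $s,\lambda,\gamma$ are fixed, with $\eta$ small. For small $\mu>0$, let $f$ be the function on $\mathbb R^4$ given by Lemma 3.

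Near the orbit, $\nabla f$ is locally affine with slope $\mu$. So, for $n$ large and as long as it is small, the error $E_n:=(x_n-x_n^\circ,\,x_{n-1}-x_{n-1}^\circ)$ satisfies

$$
E_{n+1}=\mathcal A_nE_n+\delta_n,\qquad \delta_n\to0,\quad \mathcal A_n\to\mathcal A .
$$

Here $\mathcal A$ acts in each coordinate as the companion matrix of

$$
\Pi(z)=z^2-\left[(1-s\mu)\big(2-(\lambda+\gamma)\mu\big)+\gamma\mu\right]z+(1-s\mu)(1-\lambda\mu).
$$

For $\eta$ small, $|\gamma|<1$ and $0<\mu\le1$, we have

$$
0<\Pi(0)<1,\quad \Pi(1)=s\mu(1-\gamma\mu)>0,\quad \Pi(-1)=1+(1-s\mu)(3-2\lambda\mu)+s\gamma\mu^2>0.\tag{23}
$$

Both roots thus lie in the open unit disc, and $\mathcal A$ is a strict contraction in some norm. Consequently, for every large $N$, the condition $E_{N+2}=0$ implies that $E_n$ remains small and tends to $0$.

**(Step IV) Starting from rest.** We use a fifth coordinate as a clock. Let $\xi_n$ and $\upsilon_n$ be the sequences $x_n$ and $y_n$ generated on $u\mapsto\frac\mu2u^2$ from $\xi_0=\xi_1=1$. By (23), they tend to $0$. They are polynomials in $\mu$, of the form

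$$
\xi_n=1-k_n\mu+\cdots,\qquad \upsilon_n=1-(k_{n+1}+\gamma_n-s)\mu+\cdots,
$$

where $\Delta k_{n+1}=\alpha_n\Delta k_n+s+\omega_n-\gamma_n$. By (H), $\Delta k_n\to+\infty$. Also $\gamma_n-s\to\gamma-s\ne0$, because $s=O(\gamma^4)$.

Hence, for large $n$, the polynomial $\upsilon_n$ differs from $0$, from every $\xi_m$ and from every $\upsilon_m$ with $m\ne n$. We choose the small number $\mu$ outside the countable set of roots of these differences. For each large $n$, the number $\upsilon_n$ is then at a positive distance from all other terms of the two sequences.

Fix a large $N$. Run the algorithm for $f$ from $x_0=x_1=0$, but add a vector $c_n\in\mathbb R^4$ to $\nabla f(y_n)$ at the two steps $n=N,N+1$. Choose these vectors so that $x_{n+1}=x_{n+1}^\circ$ at both steps.

Let $\psi\in C_c^\infty(\mathbb R^5)$ equal $1$ near the origin. Take the radius of its support smaller than the distances just obtained for $\upsilon_N$ and $\upsilon_{N+1}$. For $\Lambda>0$, define

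$$
F(x,u):=f(x)+\frac\mu2u^2+\sum_{n=N}^{N+1}\langle c_n,x\rangle\,\psi\!\left(\frac x\Lambda,\frac u\Lambda-\upsilon_n\right).
$$

The Hessian of the sum is uniformly $O(1/\Lambda)$, so $\frac\mu2I\preceq\nabla^2F\preceq I$ for large $\Lambda$. For large $\Lambda$, the gradient of the sum equals $(c_n,0)$ at $(y_n,\Lambda\upsilon_n)$ for $n=N,N+1$. It vanishes at all other points $(y_m,\Lambda\upsilon_m)$ and at all points $(x_m,\Lambda\xi_m)$.

By induction, the algorithm applied to $F$ and started at rest from $(0,\Lambda)$ generates $(x_n,\Lambda\xi_n)$. By Step III, this sequence is asymptotic to $(x_n^\circ,0)$. The norm of $\nabla F$ along it tends to $|p_0^\circ|\ge1$. Since $F-\min F\ge\frac12|\nabla F|^2$, the proof is complete. ∎

### 4.2 Remarks and examples

**Remark 6.** Assume (H), and let $\eta$ be small and $|\gamma|L<1$. By (23), the values converge geometrically on every quadratic function in $\mathcal F_L$. Moreover, for any $f\in\mathcal F_L$, a fixed point of (19) satisfies $\nabla f(x-\gamma\nabla f(x))=0$. Then $|\nabla f(x)|\le|\gamma|L\,|\nabla f(x)|$, so $x$ is a minimizer. Neither linear stability nor the spurious fixed points of [2, Subsection 2.4] can therefore detect the threshold.

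**Remark 7.** The smallness of $\eta$ cannot simply be removed from Theorem 4. Take $L=s=1$, $f(x)=x^2/2$, $\lambda_n=0$ and $\omega_n=\gamma_n=1-(n+1)^{-2}$. Then $\gamma^2=1<2\le K(1)\eta$, but $x_{n+1}=\gamma_nx_n\to x_1/2$. These coefficients also satisfy (1). So [2, Theorem 20], as stated, needs an additional assumption at the endpoint $s=1/L$.

**Example 8.** Let $\lambda_n=0$, $\gamma_n=\gamma$ and $\omega_n=\alpha_n\gamma$, with $\alpha\ge3$. Then (H) holds, $\sigma=1$ and $\eta=\sqrt{sL}$. As $sL\to0$, the critical correction is

$$
|\gamma|L\sim\sqrt{K(1)}\,(sL)^{1/4}\approx1.65\,(sL)^{1/4}.
$$

The choices $\gamma=s$ and $\gamma=s/2$ give the schemes LT-SE1 and LT-SV2, for which [2] proves no rate (see Remark 11 there). By Theorem 4, both have the rate $O(1/n^2)$ whenever $sL$ is below an absolute constant.

The same threshold holds for $\omega_n=\gamma$. That algorithm is Nesterov's method with the evaluation point shifted by $-\gamma\nabla f(x_n)$. Such shifts are used in the extragradient method [7], where $\gamma>0$, and in unnormalized sharpness-aware minimization [3], where $\gamma<0$.

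**Example 9.** Let $\lambda_n=\beta\sqrt s$, $\gamma_n=\gamma$ and $\omega_n=\gamma+\beta\sqrt s/n$, with $\beta>0$ and $\alpha\ge3$. Then $d_n=0$ and $\eta=(\beta+\sqrt s)\sqrt L$. As $\beta\sqrt L\to0$ and $\sqrt s/\beta\to0$, the critical correction is

$$
|\gamma|L\sim\sqrt{K(0)}\,(\beta^2L)^{1/4}\approx1.78\,(\beta^2L)^{1/4}.
$$

A small fixed Hessian-driven damping thus allows a correction that does not shrink with the stepsize.

## Conclusions and Discussions

**1)** Under (H), with $\lambda/s$ bounded and $sL\to0$, the restriction $|\gamma|L\le sL$ of [2] can be replaced by one of order $(sL)^{1/4}$. Neither the exponent nor the leading constant can be improved.

**2)** In this regime, the transition leads directly from the accelerated rate to the failure of convergence. Strong convexity, $C^\infty$ regularity and starting from rest do not prevent the failure.

**3)** We have not computed $\eta_0(\varepsilon)$, decided the behavior at the threshold itself, or found the threshold for $\eta$ of order one. We also do not claim that five is the smallest dimension for Theorem 5.
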